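# Learning in Deep Fades: The Energy Efficiency Cost of Having No Channel State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy source powers several energy harvesting nodes and learns only whether each returned codeword was decoded. We determine, up to logarithmic factors, how much energy efficiency it must lose against a source with perfect channel state information. The links undergo band-limited Rayleigh fading, as in the Clarke–Jakes model. For normalized Doppler frequency $\delta$ and sufficiently large peak power $P_{\max}$, the least possible loss per slot is
$$\widetilde\Theta\big(\delta/\sqrt{P_{\max}}+\delta^{4/3}\big).$$
The loss per coherence time can therefore tend to zero. The algorithm explores only in deep fades, where a failed codeword is almost free, and extrapolates from one fade to the next. The converse holds for every policy. The same proofs show that rate adaptation from ACK/NACK feedback alone loses $\widetilde\Theta(\delta^{4/3})$ of the ergodic capacity.

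**Index Terms:** Energy Harvesting, Energy Efficiency, ACK/NACK Feedback, Doppler Spread, Dynamic Regret

## I. Introduction

In a wirelessly powered network, the most efficient transmit power depends on the current channel gains. Too little power causes decoding failures, and too much is wasted. Channel state information (CSI) is costly to acquire, whereas the success (ACK) or failure (NACK) of each codeword is observed for free. This paper asks how much energy efficiency (EE) is lost by relying on these bits alone.

Ghosh, Hanawal and Zlatanov [1] introduced the network considered here. For fading that is independent across slots, they learn the best fixed power with an upper confidence bound algorithm, and their simulations suggest that CSI is rarely worth its cost. Time-correlated fading has been studied in related problems. The authors in [2] treat ACK/NACK rate adaptation over Markov fading as a partially observed control problem, and compare a greedy rule with genie bounds numerically. The authors in [3] track the signal-to-interference-plus-noise ratio from limited feedback by online convex optimization. Threshold feedback is also that of posted pricing [4]. The closest sharp results we know are in [5]: against a threshold that moves by at most $\delta$ per slot, the optimal loss per slot is $\widetilde\Theta(\delta^{1/2})$, and for martingale motion it is $\widetilde\Theta(\delta^{2/3})$.

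These works do not determine the loss under the standard physical model, in which the Doppler spectrum is band-limited [6]. Such a channel gains a new degree of freedom every $1/\delta$ slots or so. One might expect to pay a constant for each, which would give a loss of order $\delta$. We show that the true exponent is $4/3$ when the peak power does not bind, and we find how the loss depends on the peak power. The result covers any fixed number of nodes, with fading on both links and with the harvester and EE metric of [1].

The predictability of band-limited fading is classical and governs its high-SNR capacity [7]. Exponentially accurate one-bit descriptions of band-limited signals appear in [8], and our probing rule is a version of the halving algorithm [9]. To our knowledge, three things here are new: confining exploration to deep fades, inferring from those fades when each uplink will be in outage, and the matching converse.

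## II. System Model

A source serves $k$ nodes. In slot $t$ it radiates a power $P(t)\in(0,P_{\max}]$. As in [1], node $j$ harvests
$$E_j(t)=\min\{b_{\max},\ \max(0,\lambda P(t)|G_j(t)|^2-p)\},$$
where the efficiency $\lambda$, the operating power $p$ and the battery size $b_{\max}$ are positive and finite. The node spends this energy in the next slot on a codeword of rate $r_0$. Let $H_j(t)$ be the uplink gain met by that codeword. Decoding succeeds exactly when $E_j(t)|H_j(t)|^2>\gamma$, where $\gamma=\sigma^2(2^{r_0}-1)$ and $\sigma^2$ is the noise power.

The source learns the $k$ outcomes before slot $t+2$ and observes nothing else. Our converse holds even if it learns them before slot $t+1$.

The gains are $G_j(t)=g_j(\delta t)$ and $H_j(t)=h_j(\delta t)$, where $\delta=2\pi f_DT_s$ for maximum Doppler shift $f_D$ and slot duration $T_s$. The $2k$ processes $g_j,h_j$ are independent, stationary, centered and circularly symmetric complex Gaussian. Each has a spectral density $S$ with
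$$\operatorname{supp}S\subset[-1,1],\qquad \int S^{3/2}<\infty,\qquad S\ge c_0>0\ \text{ on }[-a,a]$$
for some $a>0$. Flat spectra and the Clarke–Jakes spectrum $S(\nu)\propto(1-\nu^2)^{-1/2}$ qualify. Sample paths extend to entire functions. The source knows $\delta$ and the model parameters.

## III. Problem Formulation

We first express the problem in terms of thresholds, and then give the algorithm and its guarantee.

### A. Problem Setting

Put $x_t=1/P(t)$ and $v_0=1/P_{\max}$, so that $x_t\ge v_0$. For a pair of gains $(g,h)$ define
$$F=\frac{\lambda|g|^2|h|^2}{p|h|^2+\gamma},\qquad V=F\cdot\mathbb 1\{|h|^2>\gamma/b_{\max}\}.$$
Node $j$ is decoded exactly when $x_t<V_j(t)$. When the indicator vanishes, no power succeeds, and we say that the node is in *outage*.

Fix weights $\omega_j\ge0$ with sum one. The EE of [1] is the time average of weighted received rate divided by transmit power. Dropping the constant factor $r_0$, slot $t$ contributes
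$$e_t(x_t)=x_t\sum_j\omega_j\mathbb 1\{x_t<V_j(t)\}.$$
The regret against a source with perfect CSI is
$$\rho_t=\sup_{x\ge v_0}e_t(x)-e_t(x_t),\qquad \mathcal R_n=\sum_{t=1}^n\mathbb E\rho_t .$$

### B. Notation

A policy chooses $x_t$ from past outcomes and private randomness. Let $\mathcal R_n^*$ be the infimum of $\mathcal R_n$ over all policies. Write
$$L=\ln(1/\delta),\qquad \theta=\sqrt{v_0}+\delta^{1/3}.$$
Slot $t$ occurs at *time* $\delta t$, so a coherence time has length of order one. Positive constants $c,C$ may change from line to line. They may depend on $k$, the weights, the harvester, $\gamma$ and the spectra, but not on $\delta$, $P_{\max}$ or $n$. Throughout, $\delta$ is small and $v_0\le1/4$.

### C. The Proposed Algorithm

The algorithm explores in fades of depth
$$v=\max\{v_0,\ \delta^{2/3}L^{22}\}.$$
It works in blocks of $B$ slots, where $B$ is the least multiple of $2k$ with $\tau:=\delta B\ge L^{10}/\sqrt v$. Thus $L^{10}\le\tau\le\delta^{-1/3}$. For a large constant $C_1$, set
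$$d=\lceil\tau L^4\rceil,\qquad \varepsilon=e^{-3dL},\qquad w=\lceil C_1(dL)^2\rceil .$$
We shift time so that the current block is $(-\tau,0]$ and the next is $(0,\tau]$.

The first lemma supplies an inexpensive place to probe each node.

**Lemma 1.** *With probability at least $1-\delta^{10}$, for every $j$ the block contains an interval of length $c\sqrt v$ on which $4v\le V_j\le16v$ and all other nodes are in outage.*

Probes measure only the combination $F$ of the two gains. The second lemma shows that this suffices to forecast the outages as well.

**Lemma 2.** *There is a class of pairs of entire functions, called regular, with the following properties.*

*(a) Each $(g_j,h_j)$ is regular with probability at least $1-\delta^{10}$.*

*(b) The class contains an $\varepsilon^2$-net $\mathcal H$, in the uniform norm on $[-\tau,\tau]$, with $\ln|\mathcal H|\le C(dL)^2$.*

*(c) Suppose that regular pairs $(g,h)$ and $(\tilde g,\tilde h)$ satisfy $|F-\tilde F|\le5\varepsilon$ at $d$ slots of the block. Then $|F-\tilde F|\le\delta^{30}$ and $\big||h|^2-|\tilde h|^2\big|\le\delta^{30}$ throughout $[-\tau,\tau]$.*

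Both lemmas are proved in Appendix A.

**Algorithm FADE-EH.** The first block, and every $\lceil\delta^{-2}\rceil$-th block after it, is a *restart block*. Every other block inherits forecasts $\hat V_j$ from its predecessor. Each block runs as follows.

1. Set $\mathcal H_j=\mathcal H$ for every $j$.
2. Slot $t$ is a *probe of node $j$* if all of these hold:
   - its position in the block is $2j-1$ modulo $2k$;
   - node $j$ has had fewer than $w$ useful probes in this block;
   - this is a restart block, or else $\hat V_j(t)\ge3v$ and $\max_l\hat V_l(t)\le17v$.
3. In a probe, give each pair in $\mathcal H_j$ the value $\max\{\tilde V(t),v\}$, and let $\mu_t$ be a median of these values. Call the probe *useful* if $\mu_t\ge3v/2$. By a fair coin, play $x_t=\mu_t+2\varepsilon$ or $x_t=\max\{\mu_t-2\varepsilon,v\}$. After an ACK, delete from $\mathcal H_j$ the pairs with value at most $x_t-\varepsilon$. After a NACK, delete those with value above $x_t+\varepsilon$.
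4. In any other slot, play an $x\ge v_0$ that maximizes $x\sum_j\omega_j\mathbb 1\{x\le\hat V_j(t)-2\delta^{30}\}$. In a restart block, play $v_0$ instead.
5. At the end of the block, choose for each $j$ a pair in $\mathcal H$ with $|\tilde F(t)-\mu_t|\le3\varepsilon$ at $3w/4$ or more useful probes of $j$. Its function $\tilde V$ is the next forecast $\hat V_j$.

If a step cannot be carried out, the choice is arbitrary.

### D. Regret Analysis

**Theorem 1.** *There are constants $\delta_0,P_0>0$ such that, for all $\delta\le\delta_0$, $P_{\max}\ge P_0$ and $n\ge\delta^{-4}$,*
$$L^{-40}\left(\frac{\delta}{\sqrt{P_{\max}}}+\delta^{4/3}\right)\ \le\ \frac{\mathcal R_n^*}{n}\ \le\ L^{32}\left(\frac{\delta}{\sqrt{P_{\max}}}+\delta^{4/3}\right).$$
*FADE-EH achieves the upper bound.*

The proof is in Appendix A. The following count, which ignores logarithms, explains the exponent.

A fade of depth $v$ recurs every $\tau\approx v^{-1/2}$ coherence times and lasts $\sqrt v/\delta$ slots. Forecasting until the next such fade requires $\tau$ Taylor coefficients to $\tau$ digits each, hence $\tau^2=1/v$ probes. Each probe costs about $v$. The source therefore pays a constant per fade, which is $\delta\sqrt v$ per slot. Deeper fades are better until either $v=v_0$ or the probes no longer fit inside the fade, which happens at $v=\delta^{2/3}$. The converse shows that no policy can avoid the quadratic cost $\tau^2$.

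## IV. Comparison With Benchmark Schemes

*Fixed power.* Say $\omega_1>0$. With the other nodes in outage, both $V_1\in[1,2]$ and $V_1\in[3,4]$ have positive probability. Every fixed $x$ loses at least $\omega_1$ on one of these events. Hence the best fixed power, which is the oracle of [1], has a loss that does not vanish as $\delta\to0$.

*Purchased CSI.* A scheme that gives up a fixed amount of reward once per coherence time loses order $\delta$ per slot, even if the CSI it buys is perfect. By Theorem 1, FADE-EH loses $o(\delta)$ when $P_{\max}\ge L^{66}$. In this regime, CSI acquired once per coherence time is asymptotically not worth any fixed positive price.

*Ergodic capacity.* Consider an ordinary link of fixed power, with signal-to-noise ratio $V(t)=\mathrm{snr}\,|g(\delta t)|^2$. The transmitter selects a rate $\log_2(1+x_t)$ with $x_t\ge0$. It earns this rate if $x_t<V(t)$, and it sees only ACK/NACK.

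**Theorem 2.** *For fixed $\mathrm{snr}>0$, small $\delta$ and $n\ge\delta^{-4}$, the best expected goodput per slot falls short of $\mathbb E\log_2(1+V)$ by an amount between $L^{-40}\delta^{4/3}$ and $L^{32}\delta^{4/3}$.*

The proof closes Appendix A.

## V. Conclusion

We determined, up to logarithmic factors, the EE lost without CSI under band-limited Rayleigh fading. The loss can be smaller than any fixed charge per coherence time, and its exponent cannot exceed $4/3$.

These are asymptotic limits. FADE-EH searches a very large net, and it relies on exact band limitation, a sharp decoding threshold and very fine power control. The gain in Theorem 1 also uses the average of per-slot ratios adopted in [1]; we do not claim it for total bits divided by total energy. Theorem 2 does not depend on that choice of metric. The logarithmic exponents have not been optimized.

## Appendix A

### Preliminaries

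Let $PW_b$ be the space of $L^2$ functions with spectrum in $[-b,b]$. The function $\beta(u)=u/\ln^2(e^2+u)$ is increasing and subadditive on $[0,\infty)$.

**(P1) A bump.** Ingham's theorem [10] states the following. If $\vartheta$ decreases to zero and $\int_1^\infty\vartheta(u)\,du/u<\infty$, then every $PW_b$ contains a nonzero function that is $O(e^{-|u|\vartheta(|u|)})$.

Apply it with $\vartheta(u)=C/\ln^2(e^2+u)$, take the squared modulus and translate. This gives $\phi\in PW_{a/2}$ with $\phi\ge0$ on $\mathbb R$ and $\phi(0)>0$. Since $\phi$ is bounded on horizontal strips, the two-constants theorem gives
$$|\phi(z)|\le Ce^{-2\beta(|\operatorname{Re}z|)}\qquad(|\operatorname{Im}z|\le2).$$
Fix $u_0\in(0,1/4]$ such that $|\phi(z)|\ge\phi(0)/2$ for $|z|\le2u_0$.

**(P2) Splitting.** Let $f$ be one of the fading processes. Suppose that $f_i\in PW_a$ satisfy $\|\sum c_if_i\|_2^2\le2\pi c_0\sum|c_i|^2$ for all coefficients $c_i$. By Plancherel's theorem, the covariance of $\sum\xi_if_i$ is dominated by that of $f$, where the $\xi_i$ are independent standard complex Gaussians. We may therefore write
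$$f=f^\circ+\sum_i\xi_if_i,$$
with $f^\circ$ Gaussian and independent of the $\xi_i$. After scaling $\phi$ down, Schur's test shows that this applies to the family of all $\phi(u-u_i)$ and $(u-u_i)\phi(u-u_i)$, for any real points $u_i$ at least $1$ apart.

**(P3) Local randomness.** Let $J$ be an interval of length at least $1$, and put $\chi=c\,\phi*\mathbb 1_J$. Then $\chi$ is bounded below on $J$, and $\chi(u)\le Ce^{-\beta(\operatorname{dist}(u,J))}$. Apply (P2) to $\chi$ times an orthonormal basis of $PW_{a/2}$. This gives
$$g=g^\circ+\zeta,\qquad \zeta=\chi g_\flat,$$
where $g_\flat$ is stationary with flat spectrum on $[-a/2,a/2]$.

Fix a slot $t$ and $K\ge1/\delta$. With probability at least $1-K^{-20}$, both $|g(\delta s)|$ and $|g_\flat(\delta s)|$ are at most $K(1+\delta(t-s))$ for all $s\le t$. In that case
$$\big||g(\delta s)|^2-|g^\circ(\delta s)|^2\big|\le CK^2(1+\delta(t-s))^2e^{-\beta(\operatorname{dist}(\delta s,J))}.\tag{1}$$

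For $r$ distinct slot times $u_i\in J$, and any fixed $z_i\in\mathbb C$, $y_i\in\mathbb R$ and $\epsilon>0$,
$$\mathbb P\left\{\big||z_i+\zeta(u_i)|^2-y_i\big|\le\epsilon\ \ \forall i\right\}\le\frac{(2\epsilon)^r}{\det\Sigma}\le(2\epsilon)^r(r/\delta)^{Cr^2},\tag{2}$$
where $\Sigma$ is the covariance matrix of the $\zeta(u_i)$. The first inequality holds because each annulus has area at most $2\pi\epsilon$.

For the second, the variance of $g_\flat(u_i)$ given the other values is at least $\|\psi\|_2^{-2}$, whenever $\psi\in PW_{a/2}$ equals $1$ at $u_i$ and vanishes at the other points. With $\alpha=a/(2r)$, take
$$\psi(u)=\left(\frac{\sin\alpha(u-u_i)}{\alpha(u-u_i)}\right)^{r}\prod_{l\ne i}\frac{u-u_l}{u_i-u_l},\qquad \|\psi\|_2^2\le\frac\pi\alpha\Big(1+\frac1{\alpha\delta}\Big)^{2r}.$$

If the slots belong to a progression of step $\lceil2\pi/(a\delta)\rceil$, the aliased spectrum of $g_\flat$ is bounded below. Then $\Sigma\succeq cI$, and (2) improves to $(C\epsilon)^r$.

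**(P4) Fades.** Put $V^*=\lambda|g|^2/(p+\min\{b_{\max},\gamma/|h|^2\})$, which equals $V$ outside outage. The process $Z=\sqrt{V^*}$ is $|g|$ times a Lipschitz function of $|h|$ that lies between positive constants. Also $\mathbb E[|Z'(u)|\mid g(u),h(u)]\le C(1+|g(u)|)(1+|h(u)|)$.

By Kac's counting argument and Fatou's lemma, the mean number of crossings of level $z$ per unit time is at most
$$\liminf_{\epsilon\downarrow0}(2\epsilon)^{-1}\mathbb E\big[|Z'|\,\mathbb 1\{|Z-z|<\epsilon\}\big]\le Cz.$$
So $V^*$ crosses a level $y$ at mean rate at most $C\sqrt y$. For $\Lambda\ge1$ we also get
$$\mathbb P\{V^*(0)\le y\}\le Cy,\qquad \mathbb P\Big\{\min_{[0,\Lambda]}V^*\le y\Big\}\le C\Lambda\sqrt y.\tag{3}$$

**(P5) Minimum modulus.** Put $\eta=e^{-L^3}$. Suppose that $f$ is entire, $|f(z)|\le e^{C(\tau+|z|)}$ and $|f(0)|\ge e^{-C\tau}$. By Jensen's formula, $f$ has $O(\tau)$ zeros in $|z|\le40\tau$. Dividing by their Blaschke product and applying Harnack's inequality gives $|f(z)|\ge e^{-O(\tau L^3)}$ at every $|z|\le20\tau$ that is at least $\eta$ away from the zeros.

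We also write $K_0=\delta^{-10}$ and $m=\lceil L^4\rceil$.

### Proof of Lemma 1

Place $q\asymp L^6/\sqrt v$ points $u_i$ in $[-\tau+2,-2]$, spaced $3L^4$ apart. By (P2), split each of the $2k$ processes as
$$f(z)=f^\circ(z)+\sum_i\big(\xi_i+\xi_i'(z-u_i)\big)\phi(z-u_i).$$

We first control the remainders. The squared $L^2$ norm of $f^\circ$ over the union of the complex discs $|z-u_i|\le2$ has mean at most $Cq$. For a test function $\psi$ of unit norm on this union, let $\hat\psi(\nu)$ be the area integral of $e^{i\nu z}\psi(z)$. On $[-1,1]$ we have $|\hat\psi|^2\le Cq$ and $\int|\hat\psi|^2\le C$. By Hölder's inequality,
$$\operatorname{Var}\int f^\circ\psi\le\int S|\hat\psi|^2\le Cq^{2/3}.$$
Gaussian concentration now bounds the squared norm by $Cq$, except with probability $e^{-cq^{1/3}}\le e^{-cL^2}$. Consequently, for at least half of the indices $i$, all $2k$ remainders and their first derivatives are bounded by $C$ on $|z-u_i|\le1$. Condition on the remainders, and call these indices good.

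Except with negligible probability, all coefficients are at most $K_0$. On the $i$-th unit disc, the terms with other indices then contribute at most $\eta$ to values and first derivatives. The requirements below have enough slack to absorb this error. We may therefore impose them on $f^\circ$ plus the $i$-th term, which makes the trials at different $i$ independent.

Fix $j$ and a good $i$, and put $h_*=\sqrt{\gamma/b_{\max}}$. With probability at least $c$, all uplink coefficients at $i$ are bounded by $C$, $|h_j(u_i)|\ge2h_*$, and $|h_l(u_i)|\le h_*/2$ for $l\ne j$. Then, for a small constant $u_1\le u_0$, node $j$ is the only node not in outage throughout $|u-u_i|\le u_1$.

On this interval the local version of $g_j$ is $\phi(u-u_i)(\Gamma(u)+\xi_i)$, where
$$\Gamma(u)=g_j^\circ(u)/\phi(u-u_i)+\xi_i'(u-u_i).$$
Require $|\xi_i'|\in[C',2C']$ for a large constant $C'$. The curve $\Gamma$ is then bounded, and its diameter exceeds any prescribed constant. Its $c\sqrt v$-neighborhood has area of order at least $\sqrt v$, so $-\xi_i$ lies there with probability at least $c\sqrt v$.

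When this happens, $V_j$ takes a value below $v$ and a value above $17$ on the interval, while $\sqrt{V_j}$ is $C$-Lipschitz. This gives the required subinterval. All good trials fail with probability at most $e^{-cq\sqrt v}\le e^{-cL^6}$. ∎

The same trials produce zeros. At a good index, if $|\xi_i|\le1$ and $|\xi_i'|\in[C',2C']$, Rouché's theorem gives a zero of $f$ within $u_0$ of $u_i$. Since $q\gg m$, we obtain:

**(Z)** Except with probability $e^{-cL^2}$, each process has $2m$ zeros with $|\operatorname{Re}z|\le\tau$ and $|\operatorname{Im}z|\le u_0$ whose real parts are at least $2L^4$ apart.

### Proof of Lemma 2

Define the entire functions
$$U(z)=g(z)\overline{g(\bar z)},\qquad W(z)=h(z)\overline{h(\bar z)},\qquad A=pW+\gamma.$$
On the real line, $F=\lambda UW/A$ and $A\ge\gamma$. Let $\mathcal T=\{|\operatorname{Re}z|\le\tau+1,\ |\operatorname{Im}z|\le2u_0\}$. Let $\mathcal Q$ be the set of analytic functions bounded by $\tau^2$ on $|z|\le8\tau$. Call $(g,h)$ *regular* if:

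- **(R1)** Both functions are bounded by $K_0e^{2|z|}$ on $\mathbb C$ and by $K_0$ on $\{|\operatorname{Re}z|\le2\tau,\ |\operatorname{Im}z|\le2\}$. Also $|g(0)|\ge1/K_0$.
- **(R2)** No zero of $A$ in $|z|\le20\tau$ is within $e^{-L^2}$ of a zero of $U$.
- **(R3)** $h$ has zeros as in (Z).
- **(R4)** There is no $Q\in\mathcal Q$ such that $|A-\gamma e^{-Q}|\le\eta^{1/4}$ at $m$ zeros of $U$ in $\mathcal T$ whose real parts are at least $L^4$ apart.

Under (R1), the bounds of (P5) apply to $U$ and $A$.

**Part (a).** We have $\mathbb E|g(z)|^2\le Ce^{2|\operatorname{Im}z|}$, and likewise for $h$. The sub-mean-value inequality, Markov's inequality and the bounded density of $g(0)$ show that (R1) fails with probability at most $C\tau/K_0^2$. Property (R3) is (Z).

For (R2), condition on an $h$ that satisfies (R1), and fix one of the $O(\tau)$ relevant zeros $z$ of $A$. Put $\varrho=e^{-L^2}$ and $s_z^2=\mathbb E|g(z)|^2$. The variance of $g$ is comparable to $s_z^2$ within distance $2$ of $z$. A zero of $g$ within $\varrho$ of $z$ forces
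$$|g(z)|\le\sqrt\varrho\,s_z\qquad\text{or}\qquad\sup_{|z'-z|\le1}|g'(z')|\ge s_z/\sqrt\varrho.$$
Each event has probability $O(\varrho)$. The zeros of $A$ are symmetric under conjugation, so a union bound proves (R2).

For (R4), condition on a $g$ that satisfies (R1). There are at most $(C\tau)^m$ choices of zeros $z_1,\dots,z_m$. Rounding $O(L^3)$ Taylor coefficients gives an $\eta$-net of $\mathcal Q$ on $\mathcal T$ of size $e^{CL^6}$. If $h$ satisfies (R1), passing to this net at most doubles the tolerance $\eta^{1/4}$.

Fix the zeros and an element of the net, and split $h=h^\circ+\sum_i\xi_i\phi(\cdot-\operatorname{Re}z_i)$. All $|\xi_i|\le K_0$, except with probability $me^{-K_0^2}$. On this event and (R1), dropping the terms with index other than $i$ changes $W(z_i)$ by at most $\eta$.

What remains is a quadratic in $\operatorname{Re}\xi_i$ whose leading coefficient $\phi(z_i-\operatorname{Re}z_i)^2$ has modulus at least $c$. It falls within $C\eta^{1/4}$ of a prescribed value with probability at most $C\eta^{1/8}$. Given $h^\circ$, these $m$ events are independent. The union bound is
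$$(C\tau)^me^{CL^6}\big[(C\eta^{1/8})^m+me^{-K_0^2}\big]\le e^{-cL^7}.$$

**Part (b).** By (R1) and Cauchy's estimates, it suffices to specify $O(dL)$ Taylor coefficients of $g(\tau z)$ and $h(\tau z)$, with $O(dL)$ bits each. Choose one regular pair from each nonempty cell.

**Part (c).** Put
$$N=UW\tilde A-\tilde U\tilde WA,$$
which equals $A\tilde A(F-\tilde F)/\lambda$ on the real line.

*Step 1: $N$ is small on a large disc.* We have $|N(z)|\le CK_0^6e^{12|z|}$, and $|N|\le CK_0^4\varepsilon$ at $d$ points that are at least $\delta$ apart. Use Lagrange interpolation, with Hermite's remainder formula on the circle of radius $d$. For $|z|\le20\tau$,
$$|N(z)|\le CK_0^4\varepsilon\,d\Big(\frac{21\tau}\delta\Big)^d+CK_0^6e^{12d}\Big(\frac{21\tau}{d-\tau}\Big)^d\le e^{-d}.\tag{4}$$
This proves the claim about $F$.

*Step 2: $A$ and $\tilde A$ have nearly the same zeros.* Expanding $N$ gives
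$$\gamma U\tilde A+pN=A\big[(U-\tilde U)\tilde A+\gamma\tilde U\big].\tag{5}$$
Take the union of the open $\eta$-discs about the zeros of $U\tilde UA\tilde A$ in $|z|\le40\tau$. Its components have diameter at most $C\tau\eta$. Choose a circle about $0$, of radius between $16\tau$ and $17\tau$, that stays at distance at least $c$ from these zeros.

On the boundary of a component inside this circle, (P5) and (4) give $|\gamma U\tilde A|>|pN|$. If the component contains a zero of $A$, it contains no zero of $U$, by (R2). Rouché's theorem and (5) then show that $\tilde A$ has at least as many zeros there as $A$. By symmetry, the two counts agree in every such component.

Pair these zeros as $(a_i,\tilde a_i)$, with $|a_i-\tilde a_i|\le C\tau\eta$. Inside the circle, the function
$$\frac{\tilde A(z)}{A(z)}\prod_i\frac{z-a_i}{z-\tilde a_i}$$
is analytic and has no zeros, so it equals $e^{Q(z)}$ for an analytic $Q$. At distance at least $\delta^{30}$ from the zeros of $\tilde A$,
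$$e^{Q}=(\tilde A/A)\big(1+O(\sqrt\eta)\big).\tag{6}$$
This holds on the circle. It also holds at each point of $\mathcal T$ with $|\tilde A|\ge\gamma$, because $|\tilde A'|\le CK_0^2$ nearby.

On $[-\tau,\tau]$, the ratio $\tilde A/A$ lies between $cK_0^{-2}$ and $CK_0^2$. We can thus choose the branch so that $|Q|\le CL$ and $|\operatorname{Im}Q|\le C\sqrt\eta$ there. On the circle, (P5) gives $|\operatorname{Re}Q|\le C\tau L^3$. The Borel–Carathéodory inequality then gives $Q\in\mathcal Q$.

Apply the three-circles theorem to $Q(\tau(z+z^{-1})/2)$ on $1\le|z|\le4$. Since $\tau^2\le e^L$, this function is at most $CL$ for $1\le|z|\le e^{1/L}$. So $|Q|\le CL$ within distance $c\tau/L^2$ of $[-\tau,\tau]$. Hence $|Q'|\le CL^3/\tau=o(1)$ and $|\operatorname{Im}Q|\le1$ on $\mathcal T$.

*Step 3: $Q$ is small.* Let $z$ be one of the $2m$ zeros of $\tilde h$ given by (R3). There $\tilde A=\gamma$ and $N=\gamma UW$, and (6) gives $A=\gamma e^{-Q}(1+O(\sqrt\eta))$.

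If $z$ is within $\eta$ of a zero $z'$ of $U$, then $|A(z')-\gamma e^{-Q(z')}|\le CK_0^2\sqrt\eta\le\eta^{1/4}$. By (R4), this happens for fewer than $m$ of the points.

At each remaining point, (P5) and (4) give $|W(z)|\le\eta$. Thus $e^{Q(z)}=1+O(\sqrt\eta)$. Since $|\operatorname{Im}Q(z)|\le1$, we get $|Q(z)|\le C\sqrt\eta$.

Interpolate $Q$ at $r=\lceil L^{3/2}\rceil$ of these points, using the circle of radius $8\tau$ for the remainder. On $[-\tau,\tau]$,
$$|Q|\le Cr(3\tau)^r\sqrt\eta+C\tau^22^{-r}\le\delta^{60}.$$
By (6), $|W-\tilde W|\le CK_0^2\delta^{60}\le\delta^{30}$ there. ∎

### Proof of Theorem 1: upper bound

Consider one block. Except with probability $C\delta^{10}$, all $k$ pairs are regular, the event of Lemma 1 holds, and no slot in $[-\tau,\tau]$ has
$$\big||h_j|^2-\gamma/b_{\max}\big|\le\delta^{30}\qquad\text{or}\qquad 0<V_j-v_0\le3\delta^{30}.\tag{7}$$
Condition on such channels. A net point within $\varepsilon^2$ of $(g_j,h_j)$ has the same outage slots and satisfies $|\tilde F-F_j|\le\varepsilon$. It is never deleted.

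Call a probe *inaccurate* if $|\max\{V_j(t),v\}-\mu_t|>2\varepsilon$. At such a probe, one of the two coin outcomes deletes at least half of $\mathcal H_j$. For large $C_1$, there can be at most $\log_2|\mathcal H|\le w/16$ halvings. By Hoeffding's inequality, each node has at most $w/4$ inaccurate probes, except with probability $e^{-cw}$. Call the block *good* if all of the above holds.

Suppose that a good block is a restart block, or inherits forecasts with error at most $\delta^{30}$. We show that it passes on forecasts of the same quality.

Since $w\le CL^{30}/v$ and $v^{3/2}\ge\delta L^{33}$, the interval of Lemma 1 contains at least $2w$ slots of node $j$'s residue class. Each is a probe unless the quota has been reached, and each accurate one is useful. So node $j$ receives $w$ useful probes.

At an accurate useful probe, $V_j>v$, and therefore $|F_j-\mu_t|\le2\varepsilon$. The net point above thus qualifies in step 5. Moreover, any qualifying pair has $|\tilde F-F_j|\le5\varepsilon$ at $w/2\ge d$ or more slots. Lemma 2(c) and the exclusion of (7) give $|\hat V_j-V_j|\le\delta^{30}$ at every slot of the next block.

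Now consider a period between restarts in which all blocks are good. Outside the restart block, each probe of node $j$ has $V_j\ge2v$, so it is useful or inaccurate. A block therefore has at most $5kw/4$ probes, and each costs at most $\max_lV_l\le18v$.

In any other slot, the benchmark is either zero or is approached as $x\uparrow V_j$ for some $V_j>v_0$. The choice $V_j-3\delta^{30}$ is then feasible, and step 4 never overestimates a reward. Hence $\rho_t\le3\delta^{30}$.

A period contains a block that is not good with probability at most $C\delta^8$. Since $\rho_t\le\max_lV_l(t)$ has bounded second moment, this event contributes $O(\delta^4)$ per slot. Restart blocks contribute $O(\delta^2)$ per slot. A period has fewer than $\delta^{-4}$ slots, so an incomplete last period at most doubles the bound. Altogether,
$$\mathcal R_n/n\le C(wv/B+\delta^2)\le C\delta\sqrt v\,L^{20}\le\delta\theta L^{32}.\qquad∎$$

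### Proof of Theorem 1: lower bound

Fix a policy and a node of positive weight, say node 1, and drop its index. Let $\mathcal G$ consist of the policy's randomness and all fading processes except $g$.

The outcome in slot $t$ is an ACK exactly when $|G(t)|^2>y_t$, for a level $y_t\in[0,\infty]$ determined by $\mathcal G$ and this node's earlier outcomes. Define the *margin* and the *precision*
$$\Delta_t=\min\big\{1,\ \big||G(t)|^2-y_t\big|\big\},\qquad D_t=\ln(1/\Delta_t).$$
Given $\mathcal G$, the level takes finitely many values, so $\Delta_t>0$ almost surely.

Steps 1–3 show that reaching precision $M$ requires about $M^2$ bits of recent information. Step 4 shows that a policy with very small regret rarely has that much. Step 5 derives a contradiction.

**Step 1: precision grows gradually.** *For each slot $t$ and each $K\ge1/\delta$, with probability at least $1-K^{-20}$,*
$$D_t\le100\ln K+\max\Big\{0,\ \max_{s<t}\big[D_s-\beta(\delta(t-s))\big]\Big\}.\tag{8}$$

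Split $g=g^\circ+\xi\phi(\cdot-\delta t)$. Condition on $\mathcal G$, $g^\circ$ and $\operatorname{Im}\xi$, so that the whole run is a function of $z=\operatorname{Re}\xi$. Call $z$ admissible if
$$|z|\le K,\qquad |\operatorname{Re}G(t)|\ge K^{-30},\qquad |G(s)|\le K(1+\delta(t-s))\ \ \text{for all }s\le t.$$
Unconditionally, this fails with probability $O(K^{-30})$.

Put $\mu(z)=\min\{1,\min_{s<t}\Delta_se^{\beta(\delta(t-s))}\}$. Let $\mathcal E$ be the set of admissible $z$ that violate (8), that is, those with $\Delta_t<K^{-100}\mu(z)$.

For $z\in\mathcal E$, let $O_z$ be the open interval of radius $K^{-31}\mu(z)$ about $z$. By (P1), moving within $O_z$ changes each earlier $|G(s)|^2$ by at most $\Delta_s/2$. By induction on $s$, all earlier outcomes are unchanged, and hence so is $y_t$. Also, $\mu$ at most doubles.

On $O_z$, the derivative of $|G(t)|^2$ is $2\phi(0)\operatorname{Re}G(t)$. It has constant sign and modulus at least $cK^{-30}$. Therefore
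$$|\mathcal E\cap O_z|\le CK^{-70}\mu(z)\le CK^{-39}|O_z|.$$
Every compact subset of $\mathcal E$ has a finite cover by such intervals with multiplicity at most two. Thus $|\mathcal E|\le CK^{-38}$, which proves (8).

**Step 2: encoding the feedback.** Put $\kappa=\omega_1/2$. Call slot $t$ a *near miss* if $V(t)>v_0$ and $V(t)\le x_t\le(1+\kappa)V(t)$. If the nodes decoded in that slot have total weight $\Omega$, the benchmark is at least $V(t)(\Omega+\omega_1)$. So a near miss has
$$\rho_t\ge\kappa V(t).\tag{9}$$

For an interval $I$ of slots, let $Y_I$ count the near misses, and let $X_I$ count the changes of $\mathbb 1\{V^*>v_0\}$.

For the unit time interval $[i,i+1]$, let $R_i$ be the least integer $r\ge1$ such that $|g|\ge2^{-r}$ on it and $|g|\le2^r$ on the disc of radius $2$ about its center. By (3) and Markov's inequality, $\mathbb P\{R_i>r\}\le C2^{-r}$. Rounding $O(R_i)$ Taylor coefficients to $O(R_i)$ bits each determines, together with $\mathcal G$, a function $\bar V$ with $V^*\le\bar V\le(1+\kappa)V^*$ on that interval.

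A slot is an ACK exactly when it is not in outage, $V^*>v_0$, $x_t\le\bar V$, and it is not a near miss. Thus, given $\mathcal G$ and the outcomes before $I$, the outcomes and levels in $I$ can be decoded in order from a binary string of length at most
$$b(I)=\min\Big\{|I|+1,\ \ C\sum_iR_i^2+C(X_I+Y_I+1)\ln(2+|I|)\Big\}.\tag{10}$$
The sum runs over the unit intervals that meet the times of $I$. The first option lists the outcomes directly. Note that $b$ is monotone in $I$.

**Step 3: high precision needs quadratically many bits.** Call $t$ a *peak* if $D_s\le D_t+\frac12\beta(\delta(t-s))$ for all $s<t$. For $M\ge L^8$, put
$$K=M/\delta,\qquad\Lambda_M=\beta^{-1}(40M)\le CM\ln^2K,$$
and let $I$ consist of the slots $s\le t$ with $\delta(t-s)\le\Lambda_M$. We claim that
$$\mathbb P\big\{t\text{ is a peak},\ M\le D_t<2M,\ b(I)\le M^2/\ln^2K\big\}\le K^{-15}.\tag{11}$$

Since $|I|\le K^2$, we may assume (8) at every slot of $I$. Put $r=\lfloor cM/\ln K\rfloor$ for a small $c\le1/200$, and $J=[\delta t-\beta^{-1}(M),\delta t]$. Starting from $s_0=t$, repeated use of (8) and subadditivity gives slots $s_0>s_1>\dots>s_{r-1}$ with
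$$D_{s_i}\ge D_t-100\,i\ln K+\beta(\delta(t-s_i)).$$
At each stage the peak property forces $\beta(\delta(t-s_i))\le M$. So $\delta s_i\in J$, and the construction can continue. We obtain $r$ distinct slots in $J$ with margin at most $e^{-M/2}$.

Now split $g=g^\circ+\zeta$ as in (P3) for this $J$, and assume (1). Let $s$ precede $I$, and put $u=\delta(t-s)$. Removing $\zeta$ changes $|G(s)|^2$ by at most $CK^2(1+u)^2e^{M-\beta(u)}$. The peak property gives $\Delta_s\ge e^{-2M-\beta(u)/2}$, which is larger because $\beta(u)\ge40M$. By induction, all outcomes before $I$ equal those of the run with $g^\circ$ in place of $g$.

Condition on $(\mathcal G,g^\circ)$. Each binary string, decoded with the earlier outcomes of that run, gives a fixed sequence of levels in $I$. On the event in (11), one string of length at most $M^2/\ln^2K$ gives the true levels. By (2), a union bound over strings and sets of $r$ slots gives probability at most
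$$2^{1+M^2/\ln^2K}\,K^{2r}\,(2e^{-M/2})^r\,K^{Cr^2}\le e^{-rM/8}\le K^{-20},$$
if $c$ is small enough. Adding the failure probabilities of (1) and (8) proves (11).

**Step 4: a policy with small regret rarely has high precision.** Suppose, for a contradiction, that
$$\ell:=\mathcal R_n/n\le\delta\theta L^{-40}.$$
Draw $t_0$ independently and uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$. A slot at any fixed offset of at most $n/2$ from $t_0$ has expected regret at most $3\ell$. Slots before the first are omitted throughout.

Let $I$ be a window of duration $\Lambda\ge1$ in a fixed position relative to $t_0$. Apply (3) at level $(\Lambda L^2)^{-2}$, and apply (9) to the near misses above that level. For $y>0$, this gives
$$\mathbb P\{Y_I\ge y\}\le CL^{-2}+C\theta\Lambda^3L^{-36}/y.\tag{12}$$

We also have
$$\mathbb EY_I\le C\Lambda/\theta.\tag{13}$$
Indeed, by (9), near misses with $V\ge\theta^2/4$ have mean number at most $C\ell\Lambda/(\delta\theta^2)$. Near misses below this level require $v_0<\theta^2/4$, and hence $\theta<2\delta^{1/3}$. By (3), their mean number is then at most $C\theta^2\Lambda/\delta\le C\Lambda/\theta$.

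Call $t_0$ *clear* if
$$D_s\le L^8+\tfrac12\beta(\delta(t_0-s))\qquad\text{for all }s\le t_0.$$
We show that $t_0$ is clear with probability $1-O(1/L)$.

If it is not, let $t$ maximize $D_s-\frac12\beta(\delta(t_0-s))$ over $s\le t_0$. By subadditivity, $t$ is a peak. For some $M=2^iL^8$ with $i\ge0$, we have $M\le D_t<2M$ and $\beta(\delta(t_0-t))\le4M$. For each $M$ there are at most $(M/\delta)^2$ such slots $t$.

Let $I_M$ be the window of duration $2\Lambda_M$ that ends at $t_0$. Summing (11) shows that, outside an event of probability $O(\delta)$, failure to be clear implies
$$b(I_M)>M^2/\ln^2(M/\delta)\quad\text{for some such }M.\tag{14}$$

For $M>\delta^{-2}$ this is impossible, since $b(I_M)\le|I_M|+1$. There are $O(L)$ other values of $M$. For each, $\Lambda_M\le CML^2$ and the right side of (14) is at least $cM^2/L^2$.

The terms of the second option in (10) that do not involve $Y$ have mean at most $CML^3$. They exceed half of the right side of (14) with probability at most $CL^5/M\le CL^{-3}$. Otherwise (14) requires $Y_{I_M}\ge cM^2/L^3$, and there are two cases:

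- If $M\le L^8/\theta$, then (12) bounds the probability by $CL^{-2}+C\theta ML^{-27}\le CL^{-2}$.
- If $M>L^8/\theta$, then (13) bounds it by $CL^5/(\theta M)\le CL^{-3}$.

Summing over $M$ proves the claim.

**Step 5: the contradiction.** Let $I$ be the window of duration $2L^9$ that follows $t_0$, and let $J=[\delta t_0+L^9,\ \delta t_0+2L^9]$. In $J$, choose a progression of $q\asymp L^9$ slots with step $\lceil2\pi/(a\delta)\rceil$.

Let $\pi_0>0$ be the probability that $V\in[1,2]$ while all other nodes are in outage. It does not depend on $\delta$ or $v_0$. On this event,
$$\Delta_t\le C\rho_t.\tag{15}$$
Each slot of the progression therefore has $\Delta_t\le\sqrt\delta$ with probability at least $\pi_0-C\ell/\sqrt\delta$. So, with probability at least $\pi_0/3$, at least $\pi_0q/2$ of these slots have margin at most $\sqrt\delta$.

By Step 4 and (12), with probability $1-o(1)$, $t_0$ is clear and $Y_I=0$. By (P4), $\mathbb EX_I\le CL^9\sqrt{v_0}$. Markov's inequality now shows that, with probability at least $\pi_0/5$, all of the following hold:

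- $t_0$ is clear;
- $b(I)\le CL^9(1+\sqrt{v_0}\,L)$;
- at least $\pi_0q/2$ slots of the progression have margin at most $\sqrt\delta$.

We bound this probability from above. Split $g=g^\circ+\zeta$ for $J$, and assume (1) with $t=t_0$ and $K=1/\delta$. For $s\le t_0$, put $u=\delta(t_0-s)$. Since $\beta(u+L^9)\ge\frac34\beta(u)+\frac14\beta(L^9)$, clearness gives
$$CK^2(1+u)^2e^{-\beta(u+L^9)}<e^{-L^8-\beta(u)/2}\le\Delta_s.$$
The outcomes up to $t_0$ thus agree with those of the run with $g^\circ$.

As in Step 3, condition on $(t_0,\mathcal G,g^\circ)$ and take a union bound over strings and sets of slots. By the improved form of (2), the probability of the three events is at most
$$o(1)+\exp\!\big(CL^9(1+\sqrt{v_0}\,L)\big)\,2^q\,(C\sqrt\delta)^{\pi_0q/2}.$$
The last factor is at most $e^{-cL^{10}}$. If $P_0$ is large enough, the whole expression tends to zero uniformly in $v_0\le1/P_0$. This contradicts the lower bound $\pi_0/5$. ∎

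### Proof of Theorem 2

Take $k=1$, $v_0=0$ and $F=V=V^*=\mathrm{snr}\,|g|^2$, with no uplink process and no outage. Then $\theta=\delta^{1/3}$.

For the upper bound, Lemma 1 needs only the part of its proof that concerns $g$. Call $g$ regular if it satisfies (R1). Inequality (4), applied to $N=U-\tilde U$, gives the required forecast, and the analysis of FADE-EH is unchanged. The goodput regret in a slot is at most $\rho_t/\ln2$, and this constant is absorbed in $L^{32}$.

The lower bound used the regret only through (9), at levels at most $1$, and through (15). For goodput, a near miss costs $\log_2(1+V)\ge\min\{V,1\}$. When $V\in[1,2]$, the margin is at most a constant times the goodput regret. Both properties therefore hold, and Steps 1–5 apply with $X_I=0$. ∎
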